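\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\UU{\mathcal{U}}
\newcommand\VV{\mathcal{V}}
\newcommand\GG{\mathcal{G}}
\newcommand\MM{\mathcal{M}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Nash}{Nash}
\DeclareMathOperator{\maxNashFaces}{maxNashFaces}

\title{Reducing every low-rank bi-matrix game\\ to a small constrained game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
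Feinstein, L\"ohne and Rudloff reduce a constrained bi-matrix game with $\rank(A+tB)=k$ to a $k\times k$ constrained game, with a one-to-one correspondence of maximal pairs of Nash faces. Their hypothesis forces both $A$ and $B$ to have rank at most $k$. We remove this hypothesis. For every game and every $t>0$ we construct, in polynomial time, a $(2k+1)\times(k+1)$ constrained game with such a correspondence and with the same equilibrium payoffs. We also determine how far a game can be reduced when only the ordered set of maximal pairs is to be kept: for $k\ge1$, the least possible sum of the dimensions of the two strategy sets is exactly $2k+2$ in the worst case. As an application, we characterize the homotopy types of the equilibrium sets of games of rank at most $k$.
\end{abstract}

\section{Introduction}

The equilibria of a two-player zero-sum game form a product of two polytopes and can be found by linear programming, a fact that goes back to von Neumann's minimax theorem \cite{vN28}. A general bi-matrix game $(A,B)$ still has an equilibrium \cite{Nash51}, but its equilibrium set is a finite union of such products, the maximal Nash subsets \cite{Jansen81,ARSS10}. Kannan and Theobald \cite{KT10} measure the distance from the zero-sum case by the \emph{rank} of the game, the rank of $A+B$. It is natural to ask whether a large game of small rank can be replaced by a small game with the same equilibrium structure.

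Feinstein, L\"ohne and Rudloff \cite{FLR} give an answer in terms of constrained games, whose strategy sets are arbitrary polytopes. They factor $A+tB$ for some $t\neq0$ and obtain a game of size $k\times k$, where $k=\rank(A+tB)$. Their main result \cite[Theorem 4.8]{FLR} matches the maximal pairs of Nash faces of the two games, provided that
\begin{equation}\label{eq:FLR}
\dim(\ran A+\ran B)=\rank(A+tB)=\dim(\ran A^\top+\ran B^\top).
\end{equation}
This condition implies $\rank A\le k$ and $\rank B\le k$, which is the setting of Lipton, Markakis and Mehta \cite{LMM03}. The reduction merges strategies that give the same payoffs to both players, as does the reduced form of Mertens; see \cite{VJ98,Pahl23}. If $A$ is invertible, there is nothing to merge, even when the game has rank zero or one.

For games in which only the sum has small rank, earlier work gives formulations as optimization or fixed point problems. The quadratic program of Mangasarian and Stone \cite{MS64} is used in \cite{KT10} for approximation and in \cite{Th09} for enumeration in rank one. Adsul, Garg, Mehta and Sohoni \cite{AGMS11} describe the equilibria of a rank-$k$ game by a $k$-dimensional fixed point problem built from parameterized zero-sum games. This approach is developed further in \cite{AGMSS21}, and rank-based algorithms for polytopal strategy sets are given in \cite{GJM11}. We are not aware of an earlier reduction of these games to games whose size depends on $k$ alone.

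We give such a reduction for every constrained game and every $t>0$ (Theorem~\ref{thm:main}). The reduced game has size $(2k+1)\times(k+1)$, and its second player simply mixes $k+1$ pure strategies. It can be written down in polynomial time. Explicit affine maps match its maximal pairs of Nash faces with those of the original game, and they preserve payoffs and inclusions. The construction borrows from \cite{AGMS11,AGMSS21} the idea of replacing a linear function of one player's strategy by a free parameter. The new step is to let that player choose the parameter, while the opponent's incentives force it to take the correct value.

We then ask how small an equivalent game can be, where two games are called equivalent if their maximal pairs of Nash faces form isomorphic ordered sets. Under \eqref{eq:FLR}, strategy sets of total dimension $2k$ suffice. We prove that without it the exact worst-case value is $2k+2$ for every $k\ge1$ (Theorem~\ref{thm:size}). In particular, no $k\times k$ reduction exists in general. We also show that, up to homotopy, the equilibrium sets of games of rank at most $k$ are exactly the nonempty finite unions of polytopes in $\R^k$. For a universality theorem without restrictions on the game, see \cite{BV19}.

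Section~\ref{sec:notation} fixes notation and Section~\ref{sec:games} describes the ordered set of maximal Nash faces. The reduction is carried out in Section~\ref{sec:lowrank}, and the optimal dimension is determined in Section~\ref{sec:size}. Section~\ref{sec:examples} contains examples, one of which shows that $t>0$ is needed.

\section{Notation and preliminaries}\label{sec:notation}

Polytopes and faces are always nonempty. We write $\ri$, $\Int$, $\aff$ and $\conv$ for relative interior, interior, affine hull and convex hull. Images and inverse images under a map $M$ are written $M[\,\cdot\,]$ and $M^{-1}[\,\cdot\,]$. A \emph{P-representation} of a polyhedron describes it as a coordinate projection of the solution set of finitely many linear inequalities.

The dual of a cone $K\subseteq\R^d$ is $K^+:=\{q\mid p^\top q\ge0\text{ for all }p\in K\}$. We use the following standard facts on a pointed, full-dimensional polyhedral cone $K$; see \cite{Ziegler}. The cone $K^+$ is of the same kind, and $K^{++}=K$. The facets of $K$ are the sets $K\cap q^\perp$, where $q$ spans an extreme ray of $K^+$. If $d\ge3$, any two extreme rays of $K$ are joined by a sequence of extreme rays in which consecutive members lie in a common facet.

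We also use the following consequence of Smale's Vietoris theorem \cite{Smale57} and Whitehead's theorem.

\begin{prop}\label{prop:smale}
A continuous surjection between two finite unions of polytopes is a homotopy equivalence if all its fibers are convex.
\end{prop}

Let $R\subseteq E\times E'$ be a relation. A \emph{block} of $R$ is a pair $(X,Y)$ of nonempty sets with $X\times Y\subseteq R$. Let $\MM(R)$ be the set of blocks that are maximal under componentwise inclusion. These are the formal concepts of \cite{GW99} with nonempty components. Every block lies in a maximal one, obtained by enlarging first $X$ and then $Y$ as far as possible. The first components of the maximal blocks are exactly the nonempty intersections of one or more \emph{sections} $\{e\mid(e,e')\in R\}$, $e'\in E'$, and similarly for the second components. We order $\MM(R)$ by
\begin{equation}\label{eq:order}
(X,Y)\preceq(X',Y')\ :\Longleftrightarrow\ X\subseteq X'
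\ \Longleftrightarrow\ X\times Y'\subseteq R
\ \Longleftrightarrow\ Y\supseteq Y'.
\end{equation}

\begin{lem}\label{lem:pull}
Let $\alpha:E\to\bar E$ and $\beta:E'\to\bar E'$ be surjective, let $\bar R\subseteq\bar E\times\bar E'$, and let $R=\{(e,e')\mid(\alpha(e),\beta(e'))\in\bar R\}$. Then $(X,Y)\mapsto(\alpha[X],\beta[Y])$ is an order isomorphism from $\MM(R)$ onto $\MM(\bar R)$. Its inverse takes inverse images.
\end{lem}
\begin{proof}
Images and inverse images of blocks are blocks, and both operations preserve inclusions. Each block of $\bar R$ is the image of its inverse image.

Let $(X,Y)$ be maximal, and let $(\bar X,\bar Y)$ be any block containing its image. The inverse image of $(\bar X,\bar Y)$ contains $(X,Y)$ and hence equals it. So $(\bar X,\bar Y)$ is the image of $(X,Y)$. Thus this image is maximal, and its inverse image is $(X,Y)$.

Now let $(\bar X,\bar Y)$ be maximal, and let $(X,Y)$ be any block containing its inverse image. The image of $(X,Y)$ contains $(\bar X,\bar Y)$ and hence equals it. So $(X,Y)$ lies in the inverse image, which is therefore maximal.
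\end{proof}

\section{Constrained bi-matrix games}\label{sec:games}

A \emph{game} $\GG=(A,B;S,T)$ of size $m\times n$ consists of matrices $A,B\in\R^{m\times n}$ and polytopes $S\subseteq\R^m$, $T\subseteq\R^n$. Player~1 chooses $x\in S$ to maximize $x^\top Ay$, and player~2 chooses $y\in T$ to maximize $x^\top By$. The game is \emph{unconstrained} if $S$ and $T$ are the probability simplices. The set $\Nash\GG$ of pairs of mutual best responses is nonempty \cite[Proposition 3.1]{FLR}. The optimal value functions
\[
\xi(x):=\max_{y\in T}x^\top By\quad(x\in S),\qquad
\eta(y):=\max_{x\in S}x^\top Ay\quad(y\in T)
\]
are maxima of finitely many linear functions, so their epigraphs $\epi\xi\subseteq S\times\R$ and $\epi\eta\subseteq T\times\R$ are polyhedra. Put
\[
N(\GG):=\bigl\{\bigl((x,\xi(x)),(y,\eta(y))\bigr)\bigm|(x,y)\in\Nash\GG\bigr\}.
\]
A \emph{pair of Nash faces} in the sense of \cite{FLR} consists of a face $F$ of $\epi\xi$ and a face $G$ of $\epi\eta$ with $F\times G\subseteq N(\GG)$. The pairs that are maximal under componentwise inclusion form the set $\maxNashFaces\GG$.

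The next statement is the criterion of Mangasarian and Stone \cite{MS64}.

\begin{prop}\label{prop:gap}
Let $t>0$, $(x,r)\in\epi\xi$ and $(y,s)\in\epi\eta$. Then
\[
tr+s-x^\top(A+tB)y\ge0,
\]
with equality if and only if $((x,r),(y,s))\in N(\GG)$.
\end{prop}
\begin{proof}
We have $r\ge\xi(x)\ge x^\top By$ and $s\ge\eta(y)\ge x^\top Ay$. All four inequalities are tight exactly on $N(\GG)$.
\end{proof}

\begin{prop}\label{prop:faces}
We have $\maxNashFaces\GG=\MM(N(\GG))$. Deleting the last coordinates gives an order isomorphism onto $\MM(\Nash\GG)$. All sections of $\Nash\GG$ are convex.
\end{prop}
\begin{proof}
By Proposition~\ref{prop:gap}, a nonempty section of $N(\GG)$ is the zero set of a nonnegative affine function on an epigraph, and so it is a face. Hence every maximal block is a pair of Nash faces. Conversely, every pair of Nash faces is a block and lies in a maximal block. This proves the first claim. The others follow because deleting the last coordinate is linear and is injective on the graphs of $\xi$ and $\eta$.
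\end{proof}

We index the maximal pairs $(F_i,G_i)$ by a finite nonempty set $\Pi(\GG)$, ordered by \eqref{eq:order}. The corresponding elements $(X_i,Y_i)$ of $\MM(\Nash\GG)$ are the maximal Nash subsets. They are pairs of polytopes, and $\Nash\GG=\bigcup_i X_i\times Y_i$.

\begin{prop}\label{prop:order}
The ordered set $\Pi=\Pi(\GG)$ has the following properties.
\begin{enumerate}[(i)]
\item If $i\prec j$, then $\dim X_i<\dim X_j$ and $\dim Y_i>\dim Y_j$.
\item If $Y_i\cap Y_j\ne\emptyset$, then $i$ and $j$ have a common upper bound.
\item Let $I,J\subseteq\Pi$ be nonempty, with $i\preceq j$ for all $i\in I$, $j\in J$. Then some $l\in\Pi$ satisfies $i\preceq l\preceq j$ for all $i\in I$, $j\in J$.
\end{enumerate}
\end{prop}
\begin{proof}
In (i), $F_i$ is a proper face of $F_j$ and $G_j$ is a proper face of $G_i$. Deleting the last coordinate preserves the dimensions of these faces. For (ii), extend the block $(X_i\cup X_j,\,Y_i\cap Y_j)$ to a maximal one. For (iii), do the same with $(\bigcup_{i\in I}X_i,\,\bigcup_{j\in J}Y_j)$, which is a block by \eqref{eq:order}.
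\end{proof}

We call $\GG$ and $\GG'$ \emph{equivalent} if $\Pi(\GG)$ and $\Pi(\GG')$ are isomorphic ordered sets. The correspondence of \cite{FLR} is such an isomorphism. Exchanging the two players replaces $\Pi$ by the reversed order $\Pi^{\rm op}$.

Let the columns of $M_S$ and $M_T$ be the vertices of $S$ and $T$. We call the unconstrained game $(M_S^\top AM_T,\,M_S^\top BM_T)$ the \emph{vertex form} of $\GG$. Its equilibrium set is the inverse image of $\Nash\GG$ under $(x,y)\mapsto(M_Sx,M_Ty)$. By Lemma~\ref{lem:pull} and Proposition~\ref{prop:smale}, it is equivalent to $\GG$ and has a homotopy equivalent equilibrium set. Passing to the vertex form does not increase the rank.

\section{Low rank games}\label{sec:lowrank}

Throughout this section, $\GG=(A,B;S,T)$ is an arbitrary game, $t>0$ and $k=\rank(A+tB)$. Fix a factorization
\[
A+tB=UV^\top,\qquad U\in\R^{m\times k},\quad V\in\R^{n\times k}.
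\]
We first project the two epigraphs to $\R^{k+1}$. Let
\[
\UU(x,r):=(U^\top x,r),\quad \VV(y,s):=(V^\top y,s),\quad
P:=\UU[\epi\xi],\quad Q:=\VV[\epi\eta].
\]
By Proposition~\ref{prop:gap}, the function $tr+s-u^\top v$ is nonnegative on $P\times Q$. Denote its zero set by
\[
C:=\bigl\{((u,r),(v,s))\in P\times Q\bigm| tr+s=u^\top v\bigr\}.
\]

\begin{prop}\label{prop:contact}
The map $(F,G)\mapsto(\UU[F],\VV[G])$ is an order isomorphism from $\maxNashFaces\GG$ onto $\MM(C)$, with inverse
\[
(\bar F,\bar G)\mapsto\bigl(\UU^{-1}[\bar F]\cap\epi\xi,\ \VV^{-1}[\bar G]\cap\epi\eta\bigr).
\]
\end{prop}
\begin{proof}
Since $x^\top(A+tB)y=(U^\top x)^\top(V^\top y)$, Proposition~\ref{prop:gap} shows that $N(\GG)$ is the inverse image of $C$ in $\epi\xi\times\epi\eta$. Apply Lemma~\ref{lem:pull} and Proposition~\ref{prop:faces}.
\end{proof}

This proposition contains \cite[Theorem 4.8]{FLR}. Indeed, suppose that \eqref{eq:FLR} holds and that $\bar\GG$ is the reduced game of \cite{FLR}. Up to linear changes of coordinates, $P$ and $Q$ are then the two epigraphs of $\bar\GG$ \cite[Corollary 4.5]{FLR}, and $C=N(\bar\GG)$. Nothing is lost by taking $t>0$: if \eqref{eq:FLR} holds for one value of $t$, then it holds for all but finitely many, and $\ran U$ and $\ran V$ are the same for all of these values.

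Without \eqref{eq:FLR}, we still have to find a small game whose equilibria are exactly the points of $C$. Choose $\rho>0$ such that
\begin{equation}\label{eq:rho}
\|U^\top x\|_\infty<\rho,\quad\|V^\top y\|_\infty<\rho,\quad|x^\top Ay|\le\rho
\qquad(x\in S,\ y\in T),
\end{equation}
and put
\[
W:=[-\rho,\rho]^k,\qquad
Z:=\Bigl\{v\in\R^k\Bigm| v_i\ge-\rho\text{ for all }i,\ \sum_i v_i\le k\rho\Bigr\}.
\]
Thus $Z$ is a simplex that contains $V^\top[T]$ in its interior. For $x\in S$ and $w\in W$ let
\[
h(x,w):=\max_{y\in T}\bigl(w^\top V^\top y-x^\top Ay\bigr).
\]
This is a maximum of finitely many linear functions of the pair $(x,w)$. It is at most $\kappa:=k\rho^2+\rho$, and
\begin{equation}\label{eq:diag}
h(x,U^\top x)=t\,\xi(x).
\end{equation}
The \emph{reduced game} $\hat\GG=(\hat A,\hat B;\hat S,\hat T)$ has the strategy polytopes
\[
\hat S:=\{(U^\top x,w,r)\mid x\in S,\ w\in W,\ h(x,w)\le tr\le\kappa\},\qquad
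\hat T:=Z\times\{1\}
\]
and the $(2k+1)\times(k+1)$ payoff matrices
\[
\hat A:=\begin{pmatrix}0&0\\ I_k&0\\ 0&-t\end{pmatrix},\qquad
\hat B:=\frac1t\begin{pmatrix}I_k&0\\ -I_k&0\\ 0&t\end{pmatrix}.
\]
When $(u,w,r)$ is played against $(v,1)$, the two players receive
\begin{equation}\label{eq:pay}
w^\top v-tr\qquad\text{and}\qquad r+\tfrac1t(u-w)^\top v.
\end{equation}
The matrices depend only on $k$ and $t$, and $\rank(\hat A+t\hat B)=k$. The data of $\GG$ enter through $\hat S$, which has a short description.

\begin{prop}\label{prop:poly}
Let $A$, $B$ and $t$ be rational, and let $S$ and $T$ be given by rational linear inequalities. Then $\hat\GG$, with a P-representation of $\hat S$, can be computed in polynomial time.
\end{prop}
\begin{proof}
Gaussian elimination gives $U$ and $V$. Linear programming gives bounds on the coordinates in $S$ and $T$, and hence a suitable $\rho$. Write $T=\{y\mid My\le d\}$. By linear programming duality, $(u,w,r)\in\hat S$ if and only if there are $x\in S$ and $\mu\ge0$ with
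\[
u=U^\top x,\quad w\in W,\quad M^\top\mu=Vw-A^\top x,\quad d^\top\mu\le tr\le\kappa.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:value}
For $v\in Z$, the optimal payoff of player~1 against $(v,1)$ in $\hat\GG$ is
\begin{equation}\label{eq:value}
\min_{y\in T}\bigl(\eta(y)+\rho\|v-V^\top y\|_1\bigr).
\end{equation}
\end{lem}
\begin{proof}
For given $x$ and $w$, it is feasible and optimal to take $tr=h(x,w)$. The optimal payoff is therefore
\[
\max_{(x,w)\in S\times W}\ \min_{y\in T}\ \bigl(x^\top Ay+w^\top(v-V^\top y)\bigr).
\]
The expression is affine in $(x,w)$ and affine in $y$, so the minimax theorem allows us to exchange maximum and minimum. Maximizing over $x$ and $w$ separately gives \eqref{eq:value}.
\end{proof}

The next proposition is the key step. The strict inequalities in \eqref{eq:rho} ensure that the boundaries of $W$ and $Z$ create no additional equilibria.

\begin{prop}\label{prop:key}
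Let $\theta(x,y):=\bigl((U^\top x,U^\top x,\xi(x)),\,(V^\top y,1)\bigr)$. Then
\[
\Nash\hat\GG=\theta[\Nash\GG].
\]
For $(x,y)\in\Nash\GG$, the payoffs at $\theta(x,y)$ are $\eta(y)$ and $\xi(x)$.
\end{prop}
\begin{proof}
Let $(x,y)\in\Nash\GG$, $u=U^\top x$ and $v=V^\top y$. By \eqref{eq:diag}, $(u,u,\xi(x))\in\hat S$. Against this strategy player~2 always receives $\xi(x)$, so $(v,1)$ is a best response. Player~1 receives $u^\top v-t\xi(x)$, which equals $\eta(y)$ by Proposition~\ref{prop:gap}. By Lemma~\ref{lem:value}, no strategy gives more. Hence $\theta(x,y)$ is an equilibrium with the stated payoffs.

Conversely, let $((u,w,r),(v,1))\in\Nash\hat\GG$. Choose $x\in S$ with $u=U^\top x$ and $h(x,w)\le tr$. Let $y$ attain the minimum in \eqref{eq:value}, and put $z:=v-V^\top y$. Then
\begin{align*}
\eta(y)+\rho\|z\|_1&=w^\top v-tr\le w^\top v-h(x,w)\\
&\le x^\top Ay+w^\top z\le\eta(y)+\rho\|z\|_1.
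\end{align*}
Equality holds throughout. In particular,
\begin{equation}\label{eq:tight}
tr=h(x,w)\qquad\text{and}\qquad w^\top z=\rho\|z\|_1.
\end{equation}
Player~2 does not gain by moving from $v$ to $V^\top y\in Z$, so $(u-w)^\top z\ge0$. Hence $u^\top z\ge\rho\|z\|_1$. Since $\|u\|_\infty<\rho$, this forces $z=0$.

It follows that $v=V^\top y$ is an interior point of $Z$. It maximizes the linear function $v'\mapsto(u-w)^\top v'$ on $Z$, so $w=u$. Now \eqref{eq:diag} and \eqref{eq:tight} give $r=\xi(x)$, and the first equality in the chain becomes
\[
\eta(y)+t\xi(x)=u^\top v=x^\top(A+tB)y.
\]
By Proposition~\ref{prop:gap}, $(x,y)\in\Nash\GG$, and the given equilibrium is $\theta(x,y)$.
\end{proof}

To state the main result, define the affine maps
\[
\hat\UU(x,r):=\bigl((U^\top x,U^\top x,r),\,r\bigr),\qquad
\hat\VV(y,s):=\bigl((V^\top y,1),\,s\bigr).
\]

\begin{thm}\label{thm:main}
Let $\GG=(A,B;S,T)$ be any game, let $t>0$ and $k=\rank(A+tB)$, and let $\hat\GG$ be the reduced game of size $(2k+1)\times(k+1)$.
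\begin{enumerate}[(i)]
\item The map $(F,G)\mapsto(\hat\UU[F],\hat\VV[G])$ is an order isomorphism from $\maxNashFaces\GG$ onto $\maxNashFaces\hat\GG$, with inverse
\[
(\hat F,\hat G)\mapsto\bigl(\hat\UU^{-1}[\hat F]\cap\epi\xi,\ \hat\VV^{-1}[\hat G]\cap\epi\eta\bigr).
\]
Corresponding pairs have the same set of equilibrium payoffs.
\item The map $\theta:\Nash\GG\to\Nash\hat\GG$ is a surjective homotopy equivalence. The map $(x,y)\mapsto V^\top y$ is a homotopy equivalence from $\Nash\GG$ onto its image in $\R^k$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) By Proposition~\ref{prop:key}, $N(\hat\GG)$ is the image of $N(\GG)$ under $\hat\UU\times\hat\VV$. Equivalently, it is the image of $C$ under the injective maps
\[
(u,r)\mapsto((u,u,r),r),\qquad(v,s)\mapsto((v,1),s).
\]
These maps identify $\MM(C)$ with $\MM(N(\hat\GG))=\maxNashFaces\hat\GG$, so the claim follows from Proposition~\ref{prop:contact}. The equilibrium payoffs are the last coordinates of the Nash faces, and $\hat\UU$ and $\hat\VV$ keep these coordinates.

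(ii) The map $\theta$ is continuous, and it is onto by Proposition~\ref{prop:key}. Let $((u,u,r),(v,1))\in\Nash\hat\GG$ and $s:=u^\top v-tr$. By Proposition~\ref{prop:gap}, the fiber over this point is the convex set
\[
\{x\in S\mid U^\top x=u,\ \xi(x)\le r\}\times\{y\in T\mid V^\top y=v,\ \eta(y)\le s\}.
\]
The fibers of the projection of $\Nash\hat\GG$ to the coordinate $v$ are convex by Proposition~\ref{prop:faces}. Apply Proposition~\ref{prop:smale} to both maps.
\end{proof}

The description of the fiber also shows that an equilibrium of $\hat\GG$ can be lifted to one of $\GG$ by linear programming.

\begin{cor}\label{cor:columns}
A game is equivalent to a game of rank at most $k$ if and only if it is equivalent to an unconstrained game with at most $k+1$ columns.
\end{cor}
\begin{proof}
For one direction, take the vertex form of the reduced game with $t=1$. For the other, let $(A,B)$ be unconstrained with at most $k+1$ columns. Subtract the last column of $A+B$ from every column of $B$. Best responses do not change, and the new sum of the payoff matrices has a zero column.
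\end{proof}

\section{The size of reduced games}\label{sec:size}

In this section $k\ge1$. We determine the least total dimension of the strategy sets of an equivalent game, beginning with the upper bound.

Let $P_0,P_1\subseteq\R^{k+1}$ and $D\subseteq\R^k$ be polytopes, and let $c\in\R^k$. In the \emph{two-layer game} with these data, the players choose
\[
(u,r,\lambda)\in\conv\bigl((P_0\times\{0\})\cup(P_1\times\{1\})\bigr)
\qquad\text{and}\qquad(v,1)\in D\times\{1\},
\]
and they receive $u^\top v-r$ and $r+\lambda c^\top v$. We write $v$ for the strategy $(v,1)$. The game has size $(k+2)\times(k+1)$, and its strategy sets have dimensions at most $k+2$ and $k$. Its rank is at most $k$, since the payoffs add up to $(u+\lambda c)^\top v$. A pair of strategies is an equilibrium if and only if $(u,r,\lambda)$ is a best response to $v$ and
\begin{equation}\label{eq:layer}
\lambda=0\qquad\text{or}\qquad c^\top v=\max_{v'\in D}c^\top v'.
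\end{equation}
We say that a polytope $P'\subseteq\R^{k+1}$ \emph{generates} the function $v\mapsto\max_{(u,r)\in P'}(u^\top v-r)$ on $D$. Every finite polyhedral convex function on $D$ is generated by some polytope.

A \emph{representation} of a finite nonempty ordered set $\Pi$ consists of points $(u_i,r_i),(v_i,s_i)\in\R^{k+1}$, $i\in\Pi$, such that
\[
\gamma_{ij}:=r_i+s_j-u_i^\top v_j\ge0,\qquad\text{with equality if and only if } i\preceq j.
\]
We call it \emph{exposed} if there are a maximal element $\omega\in\Pi$ and a vector $c\in\R^k$ with $c^\top v_\omega>c^\top v_j$ for all $j\ne\omega$. This property lets us absorb all equilibria with $\lambda>0$ into one maximal Nash subset.

\begin{lem}\label{lem:realize}
If $\Pi=\Pi(\GG)$ has an exposed representation, then $\GG$ is equivalent to a two-layer game.
\end{lem}
\begin{proof}
Let $D:=\conv\{v_j\mid j\in\Pi\}$ and $P_0:=\conv\{(u_i,r_i)\mid i\in\Pi\}$. Let $P_1$ generate
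\[
g(v):=\min\bigl\{s\bigm|(v,s)\in\conv\{(v_j,s_j)\mid j\in\Pi\}\bigr\},
\]
and take $c$ and $\omega$ from the representation. For convex combinations $(u,r)=\sum_i\alpha_i(u_i,r_i)$ and $(v,g(v))=\sum_j\beta_j(v_j,s_j)$ we have
\begin{equation}\label{eq:mix}
g(v)-(u^\top v-r)=\sum_{i,j}\alpha_i\beta_j\gamma_{ij}\ge0.
\end{equation}
So $g(v)$ is the optimal payoff of player~1 against $v$. By \eqref{eq:layer}, the pair $((u,r,0),v)$ is an equilibrium exactly when the sum in \eqref{eq:mix} vanishes. Moreover $s_j=u_j^\top v_j-r_j\le g(v_j)\le s_j$. Writing $x_i:=(u_i,r_i,0)$, we obtain
\begin{equation}\label{eq:pure}
(x_i,v_j)\text{ is an equilibrium}\iff i\preceq j.
\end{equation}

For $l\in\Pi$ put $Y'_l:=\conv\{v_j\mid j\succeq l\}$. For $l\ne\omega$ put $X'_l:=\conv\{x_i\mid i\preceq l\}$, and let $X'_\omega$ be the set of all best responses to $v_\omega$. In both cases $x_i\in X'_l$ for $i\preceq l$. Each $(X'_l,Y'_l)$ is a block of the equilibrium set. For $l\ne\omega$ this follows from \eqref{eq:pure} and the convexity of sections. For $l=\omega$ it follows from \eqref{eq:layer} and $Y'_\omega=\{v_\omega\}$.

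Every block $(X,Y)$ lies in one of these. If some point of $X$ has $\lambda>0$, then $Y=\{v_\omega\}$ by \eqref{eq:layer}, and $X\subseteq X'_\omega$. Otherwise, fix coefficients $\alpha$ for each point of $X$ and coefficients $\beta$ for each point of $Y$ as in \eqref{eq:mix}. Let $I$ and $J$ be the unions of their supports. Then $i\preceq j$ for all $i\in I$ and $j\in J$. Proposition~\ref{prop:order}(iii) gives an $l$ with $X\subseteq X'_l$ and $Y\subseteq Y'_l$.

Finally, by \eqref{eq:pure}, $x_i\in X'_l$ holds only if $i\preceq l$, and $v_j\in Y'_l$ holds only if $l\preceq j$. So none of the blocks $(X'_l,Y'_l)$ is contained in another, and they are exactly the maximal blocks. Also, $Y'_l\supseteq Y'_j$ if and only if $l\preceq j$.
\end{proof}

An exposed representation can always be reached by a projective change of coordinates, possibly after exchanging the players.

\begin{lem}\label{lem:expose}
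If $\Pi$ has a representation, then $\Pi$ or $\Pi^{\rm op}$ has an exposed representation.
\end{lem}
\begin{proof}
Put $p_i:=(u_i,r_i,1)$ and $q_j:=(-v_j,1,s_j)$, so that $p_i^\top q_j=\gamma_{ij}$. Add finitely many auxiliary vectors $(u,r,1)$ that span $\R^{k+2}$, with $r$ so large that their products with all $q_j$ are positive. Let $K$ be the cone generated by them and the $p_i$. Next add finitely many auxiliary vectors $(-v,1,s)$ that span $\R^{k+2}$, with $s$ so large that their products with all generators of $K$ are positive. Let $L$ be the cone generated by them and the $q_j$. Both cones are pointed and full-dimensional, and $K\subseteq L^+$. The inclusion is strict, because the $(k+1)$-th unit vector lies in $L^+\setminus K$.

If $j$ is maximal in $\Pi$, then $L\cap p_j^\perp=\R_+q_j$. So $q_j$ spans an extreme ray of $L$, and $\Phi_j:=L^+\cap q_j^\perp$ is a facet of $L^+$. In the same way, $\Psi_i:=K^+\cap p_i^\perp$ is a facet of $K^+$ if $i$ is minimal.

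\medskip\noindent
\emph{Step 1: We have $\Phi_j\not\subseteq K$ for some maximal $j$, or $\Psi_i\not\subseteq L$ for some minimal $i$.}

Suppose not. Let $j$ be maximal and let $\Lambda$ be a facet of $L$ that contains $q_j$. Then $\Lambda=L\cap p^\perp$, where $p$ spans an extreme ray of $L^+$ and $p\in\Phi_j\subseteq K$. Since $K\subseteq L^+$, extremality makes $p$ a multiple of a generator of $K$. This generator is orthogonal to $q_j$, so it is one of the $p_i$. The element $i$ is minimal. Indeed, $\Lambda$ is generated by the $q_l$ with $l\succeq i$. If $i'\preceq i$, then $p_{i'}$ is orthogonal to $\Lambda$ and hence parallel to $p_i$. This gives $p_i^\top q_{i'}=0$, so $i\preceq i'$ and $i'=i$.

By assumption $\Psi_i\subseteq L\subseteq K^+$, so $\Lambda=\Psi_i$. Each extreme ray of $\Lambda$ is therefore an extreme ray of $K^+$ that lies in $L$ and is orthogonal to $p_i$. The argument just given, with $K$ and $L$ exchanged, shows that it is spanned by some $q_{j'}$ with $j'$ maximal.

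Since $\dim L\ge3$, we can reach every extreme ray of $L$ by passing from facet to facet in this way. Hence every facet of $L$ has one of the $p_i$ as its inner normal. This gives $L^+\subseteq K$, a contradiction.

\medskip\noindent
\emph{Step 2: Change of coordinates.}

From now on we do not use the special form of the coordinates of $p_i$ and $q_j$. After exchanging the two families and reversing the order if necessary, we may thus assume that $\Phi_\omega\not\subseteq K$ for a maximal $\omega$. Since $K$ is closed, there is $a\in(\ri\Phi_\omega)\setminus K$. The linear function $q\mapsto a^\top q$ vanishes at $q_\omega$ and is positive on $L\setminus\R_+q_\omega$. For $j\ne\omega$ we have $p_\omega^\top q_j>0=p_\omega^\top q_\omega$, so $q_j\notin\R_+q_\omega$ and $a^\top q_j>0$.

This linear function is positive on $\Int L\subseteq\Int K^+$. It is negative somewhere on $\Int K^+$, because $a\notin K^{++}$. So there is $\phi\in\Int K^+$ with $a^\top\phi=0$. We have $p_i^\top\phi>0$ for all $i$. As $p_\omega^\top q_\omega=0$, the vectors $\phi$ and $q_\omega$ are linearly independent. Choose $b$ with $b^\top\phi=0$ and $b^\top q_\omega=1$. For small $\varepsilon>0$, the vector $\psi:=a+\varepsilon b$ satisfies $\psi^\top\phi=0$ and $\psi^\top q_j>0$ for all $j\in\Pi$.

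Rescale the $p_i$ and $q_j$ by positive factors so that $p_i^\top\phi=1$ and $\psi^\top q_j=1$. Choose a basis $b_1,\dots,b_{k+1}$ of $\phi^\perp$ with $b_{k+1}=\psi$, and a vector $b_{k+2}$ with $b_{k+2}^\top\phi=1$. Express $p_i$ and $a$ in the basis $b_1,\dots,b_{k+2}$, and $q_j$ in the dual basis. The coordinates have the form
\[
p_i=(u'_i,r'_i,1),\qquad a=(c,\alpha,0),\qquad q_j=(-v'_j,1,s'_j).
\]
The number $r'_i+s'_j-(u'_i)^\top v'_j=p_i^\top q_j$ is nonnegative and vanishes exactly for $i\preceq j$. The number $\alpha-c^\top v'_j=a^\top q_j$ is zero for $j=\omega$ and positive otherwise. So the new representation is exposed.
\end{proof}

We turn to the lower bound. The quadratic payoffs in the next proof are of the kind used in \cite[Section 3.2]{KT10}.

\begin{lem}\label{lem:lower}
There is an unconstrained game of rank $k$ such that every equivalent game $\GG'=(A',B';S',T')$ satisfies
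\[
\dim S'\ge k,\qquad\dim T'\ge k,\qquad\dim S'+\dim T'\ge2k+2.
\]
\end{lem}
\begin{proof}
Index the rows by $a\in\{-3,-2,\dots,3\}^k$ and the columns by $b\in\{-3,3\}^k$. Let $\delta_a=1$ if $a_1=0$, and $\delta_a=0$ otherwise. Put
\[
A_{ab}:=a^\top b-\tfrac12\|a\|_2^2,\qquad B_{ab}:=\tfrac12\|a\|_2^2+\delta_ab_1.
\]
Then $(A+B)_{ab}=(a+\delta_ae_1)^\top b$, where $e_1$ is the first unit vector. So the rank is $k$.

A mixed strategy $y$ has a mean $v=\sum_b y_b\,b$, which can be any point of $[-3,3]^k$. The pure best responses to $y$ are the rows nearest to $v$. If $x$ uses a row with $a_1=0$, then every best response to $x$ has $v_1=3$, and that row is not nearest to $v$. If $x$ uses no such row, player~2 is indifferent. So $(x,y)$ is an equilibrium if and only if $x$ uses only rows that are nearest to $v$ and have $a_1\ne0$.

Subdivide $([-3,-1]\cup[1,3])\times[-3,3]^{k-1}$ into unit cubes, and call the faces of these cubes cells. The nonempty sets of rows just described are exactly the vertex sets of the cells. This family is closed under nonempty intersections. Hence the ordered set $\Pi$ of the game is the set of cells under inclusion. Both $\Pi$ and $\Pi^{\rm op}$ have the following properties.
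\begin{enumerate}[(a)]
\item The set splits into two nonempty parts with no comparable pair between them.
\item Every element lies in a chain of $k+1$ elements.
\item There are a chain $l_0\prec\dots\prec l_k$ and minimal elements $i_0,\dots,i_{k+1}$ with $i_\nu\preceq l_\nu$ and $i_{\nu+1}\not\preceq l_\nu$ for $0\le\nu\le k$.
\end{enumerate}
Properties (a) and (b) are clear. For (c), take a maximal chain of cells that contain the vertex $(2,0,\dots,0)$. Put $i_0=l_0$, and take for $i_{k+1}$ a minimal element of the other part. Let $1\le\nu\le k$. In $\Pi$, take for $i_\nu$ a vertex of $l_\nu$ outside $l_{\nu-1}$. In $\Pi^{\rm op}$, take a $k$-cube that contains the cell $l_\nu$ but not the cell $l_{\nu-1}$. It exists because all $2^k$ unit cubes at the chosen vertex are cells.

Let $\GG'$ be an equivalent game, with maximal Nash subsets $(X_i,Y_i)$, $i\in\Pi$. By (b) and Proposition~\ref{prop:order}(i), both strategy sets have dimension at least $k$. It remains to show that if one has dimension $k$, then the other has dimension at least $k+2$. As (a)--(c) hold for both orders, we may assume $\dim T'=k$. Consider the affine subspace
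\[
H:=\{x\in\aff S'\mid y\mapsto x^\top B'y\text{ is constant on }T'\}.
\]
If $i$ is minimal, then $\dim Y_i\ge k$ by (b) and Proposition~\ref{prop:order}(i), so $\aff Y_i=\aff T'$. Against $x\in X_i$ the payoff of player~2 is constant on $Y_i$. Hence $X_i\subseteq H$.

Using (c), choose $x_0\in X_{i_0}$ and $x_{\nu+1}\in X_{i_{\nu+1}}\setminus X_{l_\nu}$ for $0\le\nu\le k$. These $k+2$ points of $H$ are affinely independent. To see this, suppose that $x_{\nu+1}\in\aff\{x_0,\dots,x_\nu\}$, and let $y\in Y_{l_\nu}$. The points $x_0,\dots,x_\nu$ lie in $X_{l_\nu}$ and are best responses to $y$. So $x_{\nu+1}$ is a best response to $y$ as well. Also, $y$ is a best response to $x_{\nu+1}\in H$. As $y\in Y_{l_\nu}$ was arbitrary, maximality gives $x_{\nu+1}\in X_{l_\nu}$, a contradiction. Thus $\dim H\ge k+1$.

Suppose that $H=\aff S'$. Then each $y\in T'$ forms an equilibrium with any best response to it, so the polytopes $Y_i$ cover $T'$. By (a) and Proposition~\ref{prop:order}(ii), the convex set $T'$ is then a union of two disjoint nonempty closed sets, which is impossible. Hence $\dim S'>\dim H\ge k+1$.
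\end{proof}

\begin{thm}\label{thm:size}
Let $k\ge1$.
\begin{enumerate}[(i)]
\item Every game with $\rank(A+tB)=k$ for some $t>0$ is equivalent to a game of size $(k+2)\times(k+1)$ or $(k+1)\times(k+2)$ whose strategy sets $S'$, $T'$ satisfy $\dim S'+\dim T'\le2k+2$.
\item There is an unconstrained game with $\rank(A+B)=k$ for which every equivalent game satisfies $\dim S'+\dim T'\ge2k+2$ and $\dim S',\dim T'\ge k$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) For $i\in\Pi(\GG)$, choose $(u_i,r_i)\in\ri\UU[F_i]$ and $(v_i,s_i)\in\ri\VV[G_i]$. A nonnegative affine function on a convex set that vanishes at a relative interior point vanishes on the whole set. Applying this to each argument in turn, we see that the nonnegative number $tr_i+s_j-u_i^\top v_j$ is zero if and only if $\UU[F_i]\times\VV[G_j]\subseteq C$. By Proposition~\ref{prop:contact} and \eqref{eq:order}, this means $i\preceq j$. So the points $(u_i,tr_i)$, $(v_i,s_i)$ form a representation of $\Pi(\GG)$.

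By Lemmas~\ref{lem:expose} and~\ref{lem:realize}, either $\GG$ or the game with exchanged players is equivalent to a two-layer game. In the second case, exchange the players of the two-layer game.

(ii) This is Lemma~\ref{lem:lower}.
\end{proof}

Part (ii) also shows that the dimension $k$ of $\hat T$, and the number $k+1$ in Corollary~\ref{cor:columns}, cannot be lowered. Part (i) is an existence statement: its proof starts from the maximal Nash faces and does not preserve payoffs. We do not know whether the dimension $2k+1$ of player~1 can be lowered in a polynomial-time reduction with the properties of Theorem~\ref{thm:main}.

Two-layer games also give a converse to Theorem~\ref{thm:main}(ii).

\begin{cor}\label{cor:top}
A space is homotopy equivalent to the equilibrium set of a game of rank at most $k$ if and only if it is homotopy equivalent to a nonempty finite union of polytopes in $\R^k$. The game can be taken unconstrained.
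\end{cor}
\begin{proof}
Necessity follows from Theorem~\ref{thm:main}(ii). Conversely, let $E=E_1\cup\dots\cup E_\ell$ with polytopes $E_i\subseteq\R^k$. The distance $d_i$ from $E_i$ in the maximum norm is polyhedral convex. So are
\[
f:=\max_j\sum_{i\ne j}d_i\qquad\text{and}\qquad g:=\sum_i d_i.
\]
The difference $g-f=\min_j d_j$ is nonnegative and vanishes exactly on $E$. Let $D:=\conv E$, let $P_0$ generate $f$, and let $P_1$ generate $g$. Choose $c$ with a unique maximizer on $D$. This maximizer is a vertex of $D$, so it lies in $E$.

In the resulting two-layer game, $v$ has a best response with $\lambda=0$ if and only if $f(v)=g(v)$. By \eqref{eq:layer}, the projection to $v$ therefore maps the equilibrium set onto $E$. Its fibers are convex, so it is a homotopy equivalence. Finally, pass to the vertex form.
\end{proof}

\section{Examples}\label{sec:examples}

The first example is the game used in \cite[Section 4]{FLR} to show that the payoff matrices cannot always be recovered from the $k\times k$ game.

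\begin{ex}
Consider the unconstrained game with
\[
A=\begin{pmatrix}0&1\\0&1\end{pmatrix},\qquad B=\begin{pmatrix}0&1\\0&0\end{pmatrix}.
\]
The outer terms of \eqref{eq:FLR} are $2$ and $1$, so that condition fails for every $t$. The game has two maximal Nash subsets, given by $x_1=0$ and by $y_2=1$. For $t=1$ we take $U=(2,1)^\top$, $V=(0,1)^\top$ and $\rho=3$. Then $Z=[-3,3]$ and
\[
\hat S=\{(u,w,r)\mid 1\le u\le2,\ |w|\le3,\ \max\{0,w-1\}\le r\le12\}.
\]
With the payoffs \eqref{eq:pay}, the reduced game has two maximal Nash subsets. One is given by $(u,w,r)=(1,1,0)$ and $0\le v\le1$, the other by $u=w=r+1\in[1,2]$ and $v=1$. They correspond to the original ones through $u=1+x_1$ and $v=y_2$.
\end{ex}

\begin{ex}
Let $p>2$. Let $A$ be the upper triangular $n\times n$ matrix with $A_{ii}=p^{2i}$ and $A_{ij}=2p^{i+j}$ for $i<j$, and let $B=A^\top$. Von Stengel \cite{vS12} showed that this unconstrained game of rank one has $2^n-1$ equilibria. Since $A$ is invertible, condition \eqref{eq:FLR} can hold only with $k=n$. Theorem~\ref{thm:main} gives a $3\times2$ constrained game with exactly $2^n-1$ equilibria and the same equilibrium payoffs. Its P-representation has $O(n)$ variables and constraints.
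\end{ex}

\begin{ex}
Let $t<0$ and $n\ge2$, and consider the unconstrained game with $A=tI_n$ and $B=-I_n$. Then $A+tB=0$. For $1\le j<n$, let $X_j$ be the set of strategies supported in $\{1,\dots,j\}$, and $Y_j$ the set of those supported in $\{j+1,\dots,n\}$. Each of these two sets is the set of best responses to the barycenter of the other. The pairs $(X_j,Y_j)$ are maximal Nash subsets and form a chain. By Proposition~\ref{prop:order}(i), both strategy sets of any equivalent game have dimension at least $n-2$. So for negative $t$, no bound in terms of $\rank(A+tB)$ exists.
\end{ex}

\end{document}
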